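# Classifying Entity Resolution Rules by the Data Complexity of Query Answering in Weakly Acyclic Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Fagin, Kolaitis, Lembo, Popa, and Scafoglieri gave a semantics for knowledge bases in which equality-generating dependencies (egds) merge entities into classes and conflicting values into sets. They asked which conditions on egds and tuple-generating dependencies (tgds) make their chase polynomial and query answering tractable. For rules and queries without constants or built-in predicates, we classify all finite sets of egds. Each such set $\mathcal E$ has a computable *height* $h(\mathcal E)$. In the worst case over tgds that are weakly acyclic once the value positions merged by $\mathcal E$ are identified, conjunctive query answering is $h(\mathcal E)$-EXPTIME-complete in data complexity, where 0-EXPTIME is PTIME. Every height occurs: for primary keys, it is the number of non-key value attributes. The height is zero exactly when the value merges of $\mathcal E$ are transitive. Otherwise, some fixed set of full tgds already gives EXPTIME-hardness. Finally, if merged positions are not identified, weak acyclicity does not even guarantee decidability.

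## 1 Introduction

Entity resolution decides which records describe the same object. Once two records are identified, their attribute values may conflict, and under first-order semantics a knowledge base (KB) with such a conflict has no model. Fagin et al. (2023) proposed a semantics that avoids this. An egd on entities merges equivalence classes, an egd on values collects the conflicting values into a set, and a tgd that joins sets of values propagates their intersection. Their chase never fails, and it yields the certain answers to conjunctive queries (CQs) whenever it terminates.

Fagin et al. left open which structural conditions on tgds and egds make this chase terminate in polynomial time. Under first-order semantics, the standard answer is that weakly acyclic tgds can be combined with *arbitrary* egds in polynomial time (Fagin et al. 2005). We determine exactly which egds retain this property under the new semantics, and what all the others cost.

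As an example, consider the rules

$$
\begin{array}{ll}
(s_1)& \mathit{Phone}(p,f_1)\wedge \mathit{Phone}(p,f_2)\to f_1=f_2\\
(s_2)& \mathit{Start}(p)\wedge \mathit{Phone}(p,f)\to \mathit{Common}(p,f)\\
(s_3)& \mathit{Common}(p,f)\wedge \mathit{Knows}(p,p')\wedge \mathit{Phone}(p',f)\to \mathit{Common}(p',f).
\end{array}
$$

Take $n$ pairs of phone numbers and $n$ pairs of people. The two people of the $i$-th pair list all numbers but one, each omitting a different number of the $i$-th pair. The first two people are in $\mathit{Start}$, and everyone knows both people of the next pair. Rule $s_1$ collects each person's numbers into a set. Rule $s_3$ then derives $2^n$ incomparable intersections. Now add

$$(s_4)\quad \mathit{Phone}(p_1,f)\wedge \mathit{Phone}(p_2,f)\to p_1=p_2 .$$

Two sets formed by $s_1$ must now be equal or disjoint, and the blow-up disappears. We call a set of egds *transitive* if each of its value-merging rules behaves in this way.

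Our contributions, for rules and queries without constants or built-in predicates, are the following.

- We define a computable *height* $h(\mathcal E)$ for every finite set $\mathcal E$ of egds. In the worst case over tgds that are *weakly acyclic modulo $\mathcal E$*, CQ answering is $h(\mathcal E)$-EXPTIME-complete in data complexity. For functional dependencies, this acyclicity condition is ordinary weak acyclicity.
- We show that $h(\mathcal E)=0$ exactly when $\mathcal E$ is transitive. In that case the chase is polynomial for all such tgds, provided that egds have priority. In every other case, CQ answering is EXPTIME-complete already for some set of full tgds. This boundary needs no complexity-theoretic assumption.
- We give a closed form for the height of functional dependencies. With primary keys, each non-key value attribute costs exactly one exponential.
- We prove that ordinary weak acyclicity of the tgds allows undecidability when egds merge values across different positions. This happens with a single egd, and also with a transitive set of egds.

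The first result extends to built-in similarity tests in the egds that merge entities. In particular, it applies to the egds of the running example of Fagin et al. (2023), which have height 2.

Section 2 recalls the semantics, and Section 3 defines the height. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the classification. Section 6 treats undecidability, Section 7 discusses related work, and Section 8 concludes.

## 2 Basic Notions

We recall the definitions of Fagin et al. (2023). Rules and queries are constant-free and, except in Proposition 3, free of built-in predicates.

**Syntax.** Each *position* $P[i]$ of a predicate is an entity position or a value position. Variables, constants, and nulls have the same two sorts. Constants and nulls are called *elements*.

A tgd has the form $\phi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$, where $\phi$ and $\psi$ are conjunctions of atoms. Its *frontier* variables are those occurring on both sides, and it is *full* if $\mathbf y$ is empty. An egd has the form $\phi(\mathbf x,y,z)\to y=z$, where $\mathbf x$ lists the variables other than $y,z$. It is an *entity-egd* or a *value-egd* according to the sort of $y$ and $z$.

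A KB $(\mathcal T,\mathbf D)$ consists of a finite TBox $\mathcal T=\Sigma\cup\mathcal E$, with tgds $\Sigma$ and egds $\mathcal E$, and a finite set $\mathbf D$ of ground atoms.

**Semantics.** A *fact* has the form $P(T_1,\dots,T_n)$, where each *cell* $T_i$ is a non-empty set of elements of the appropriate sort. An *instance* is a set of facts in which any two entity cells, called *classes*, are equal or disjoint. Instances and cells may be infinite.

An *assignment* $\mu$ from a conjunction to an instance maps each atom to a fact with the same predicate. For each variable $x$, the intersection $\mu(x)$ of the cells at the occurrences of $x$ must be non-empty. An instance satisfies

- a tgd, if for each assignment $\mu$ from its body there is an assignment $\nu$ from its head with $\mu(x)\subseteq\nu(x)$ for all frontier variables $x$;
- an egd, if in each assignment from its body all cells at occurrences of $y$ and $z$ are equal;
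- a ground atom $P(c_1,\dots,c_n)$, if it has a fact $P(T_1,\dots,T_n)$ with $c_i\in T_i$ for all $i$.

Suppose that an instance satisfies a value-egd $r$ and that $\mu$ is an assignment from the body of $r$. We write $C(\mu)$ for the common cell at $y$ and $z$, and call it an *$r$-cell*.

A *solution* is an instance satisfying $\mathcal T$ and $\mathbf D$. A *homomorphism* from $\mathcal I$ to $\mathcal J$ is a sort-preserving map $g$ on elements that fixes constants, such that each $P(T_1,\dots,T_n)\in\mathcal I$ has some $P(U_1,\dots,U_n)\in\mathcal J$ with $g(T_i)\subseteq U_i$ for all $i$. A solution is *universal* if it has a homomorphism to every solution.

**Queries.** The answers to a CQ on an instance are the tuples $(\mu(x_1),\dots,\mu(x_n))$, where $\mu$ is an assignment and the $x_i$ are the free variables. The *certain answers* are the maximal tuples of non-empty sets of constants that, in every solution, are contained componentwise in some answer. Thus a Boolean CQ is certain if it has an assignment to every solution.

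**The chase.** The *base instance* is $\mathbf D$ with each constant replaced by its singleton. A *chase step* takes an assignment $\mu$ that violates a rule and acts as follows.

- For a tgd, it adds the head, with cell $\mu(x)$ for each frontier variable $x$ and the singleton of a fresh null for each existential variable.
- For an entity-egd, it replaces $\mu(y)$ and $\mu(z)$ everywhere by their union.
- For a value-egd, it replaces the cells at the occurrences of $y$ and $z$ by their union, only in the facts selected by $\mu$.

A step turns each fact into a *descendant* whose cells contain the old ones. Hence an assignment to one instance of a chase sequence induces an assignment to each later instance. We call this *persistence*. We use two results of Fagin et al. (2023).

**(F1)** (Their Theorem 1.) The certain answers are obtained from the answers on a universal solution by deleting nulls, discarding tuples with an empty component, and keeping the maximal tuples.

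**(F2)** (Their Lemma 2.) If a chase step leads from $\mathcal I$ to $\mathcal I'$, then each homomorphism from $\mathcal I$ to a solution extends to $\mathcal I'$.

**Complexity.** Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. A quantity is *$j$-exponential* if it is at most $\exp_j(p(|\mathbf D|))$ for a polynomial $p$ depending only on the TBox. The corresponding deterministic time class is $j$-EXPTIME, so 0-EXPTIME is PTIME.

We consider data complexity: the TBox and the CQ are fixed, and the input is a database with a candidate certain answer. CQ answering is *complete* for a complexity class over a family of TBoxes if it is in that class for every TBox of the family and every CQ, and hard for some.

## 3 Transitivity and Height

The *dependency graph* of $\Sigma$ (Fagin et al. 2005) has the positions as nodes. From each body position of a frontier variable $x$ of a tgd, it has an *ordinary* edge to each head position of $x$, and a *special* edge to each position of an existential variable of that tgd. The set $\Sigma$ is *weakly acyclic* if no cycle contains a special edge. Value-egds also move values between positions, so we add them to the graph.

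**Definition 1.** For each value-egd of $\mathcal E$, connect all positions at which its variables $y$ and $z$ occur. The resulting connected components are the *blocks* of $\mathcal E$, and $B(r)$ denotes the block of the value-egd $r$.

The set $\Sigma$ is *weakly acyclic modulo $\mathcal E$* if no cycle contains a special edge after ordinary edges are added in both directions between positions of the same block. In this extended graph, the *rank* of a position is the largest number of special edges on a path ending at it. The rank of $r$ is the common rank of the positions in $B(r)$.

Full tgds are weakly acyclic modulo every $\mathcal E$, with all ranks zero. If all blocks are singletons, Definition 1 gives ordinary weak acyclicity.

**Definition 2.** Let $r$ be a value-egd $\phi(\mathbf x,y,z)\to y=z$, and let $L$ be a union of blocks other than $B(r)$. A variable of $\mathbf x$ is *$L$-shared* if it has an occurrence at a position in $L$. Let $r^L$ be the egd
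$$\phi(\mathbf x,y,z)\wedge\phi(\mathbf x',z,z')\to y=z',$$
where $\mathbf x'$ renames the variables of $\mathbf x$ that are not $L$-shared. The set $\mathcal E$ is *transitive* if every instance satisfying $\mathcal E$ satisfies $r^\emptyset$ for each value-egd $r\in\mathcal E$.

In first-order logic, $r$ implies $r^L$. Here, an instance satisfying $r$ violates $r^L$ exactly when it has assignments $\mu,\mu'$ from $\phi$ such that
$$C(\mu)\ne C(\mu'),\qquad C(\mu)\cap C(\mu')\neq\emptyset,\qquad \mu(x)\cap\mu'(x)\ne\emptyset\ \text{ for all $L$-shared }x. \tag{1}$$

One such violation will let us build exponentially many sets. To repeat the construction without breaking weak acyclicity, we must keep new nulls out of the blocks already used. This is the role of $L$.

**Definition 3.** For a sequence $r_1,\dots,r_t$ of value-egds of $\mathcal E$ with distinct blocks, put $L_j=B(r_1)\cup\dots\cup B(r_{j-1})$. The sequence is a *tower* if, for each $j\le t$, some instance $\mathcal I_j$

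1. satisfies $\mathcal E$,
2. violates $r_j^{L_j}$, and
3. has an assignment from the body of each of $r_1,\dots,r_t$.

The *height* $h(\mathcal E)$ is the largest length of a tower.

**Proposition 1.** *The instances $\mathcal I_j$ can be taken finite, and $h(\mathcal E)$ is computable. Moreover, $h(\mathcal E)=0$ if and only if $\mathcal E$ is transitive.*

*Proof.* Keep only the facts of $\mathcal I_j$ used by the $t+2$ assignments that witness Conditions 2 and 3. Deleting facts preserves egds. Among elements that belong to exactly the same cells, keep only one. This preserves which cells are equal and which families of cells intersect. The result has size computably bounded in $\mathcal E$, so exhaustive search finds all towers.

The first member of a tower is itself a tower, and $(r)$ is a tower exactly when some instance satisfies $\mathcal E$ and violates $r^\emptyset$. ∎

A *functional dependency* (FD) $X\to A$, with $A\notin X$, is the egd $P(\mathbf u)\wedge P(\mathbf u')\to y=z$ in which $y,z$ are at position $A$, and $\mathbf u,\mathbf u'$ are tuples of distinct variables sharing exactly those at the positions $X$. Let $Z^+$ denote the usual closure of a set $Z$ of positions under the FDs.

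**Proposition 2.** *If $\mathcal E$ consists of FDs, then $h(\mathcal E)$ is the largest length of a sequence $A_1,\dots,A_t$ of distinct value positions such that, for each $j$, some FD of $\mathcal E$ has right-hand side $A_j$, but no FD $X\to A_j$ of $\mathcal E$ has $X\subseteq\{A_1,\dots,A_j\}^+$.*

*Proof.* Take a tower with right-hand sides $A_1,\dots,A_t$, and take $\mu,\mu'$ as in (1) for $r_j$. Consider their images of the first body atom. These two facts have intersecting cells at those of $A_1,\dots,A_j$ that belong to their predicate. If two facts intersect at all positions of $X$, then an FD $X\to A$ makes them equal at $A$. So the two facts intersect at all their positions in $\{A_1,\dots,A_j\}^+$. An FD $X\to A_j$ with $X$ inside this closure would give $C(\mu)=C(\mu')$, contrary to (1).

Conversely, given the sequence, choose an FD $r_j$ with right-hand side $A_j$. Let $\mathcal I_j$ have two facts over the predicate of $A_j$. Their cells are $\{a\}$ and $\{a,b\}$ at $A_j$, equal singletons at the other positions of $\{A_1,\dots,A_j\}^+$, and disjoint singletons elsewhere. Give every other predicate one fact.

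An FD that applies to the two facts together has its left-hand side in the closure. Its right-hand side is then in the closure and differs from $A_j$, so the FD holds. The two assignments that map both atoms of $r_j$ to one of the two facts satisfy (1). ∎

**Example 1.** In Section 1, $\{s_1\}$ has height 1 and $\{s_1,s_4\}$ has height 0.

Next, let $\mathcal E$ consist of *primary keys*: each of its predicates has one non-empty key $X$, with FDs $X\to A$ for all its positions $A\notin X$. Every set of non-key positions is closed. Hence $h(\mathcal E)$ is the number of non-key value positions of these predicates. ∎

## 4 Computing a Universal Solution

Throughout this section, $\Sigma$ is weakly acyclic modulo $\mathcal E$. A chase sequence is *eager* if tgd steps are applied only to instances satisfying $\mathcal E$. The instances to which it applies a tgd step are called *stable*.

For a set $R$ of value-egds of $\mathcal E$, let $\mathcal I_R$ be the base instance together with a copy of the body of each rule in $R$, with variables replaced by singletons of fresh nulls.

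**Lemma 1.** *Consider a finite eager chase sequence starting from $\mathcal I_R$. Let $t$ be the largest length of a sequence $r_1,\dots,r_t$ of value-egds of $\mathcal E$, of strictly increasing rank, such that each $r_j^{L_j}$ is violated in some stable instance. Then the length of the chase sequence and the sizes of its instances are $t$-exponential.*

*Proof.* We write $c$ for a sufficiently large constant depending only on the TBox.

*Levels.* A tgd without frontier variables has level 0. Any other tgd has level one more than the largest rank of a body position of a frontier variable. Initial elements have level 0, and a new null has the level of the tgd that creates it.

By induction on the sequence, at a position of rank $i$,

- a value cell contains only elements of level at most $i$, and
- a class contains at least one element of level at most $i$.

Indeed, tgd steps follow edges of the graph, value-egd steps act within a block, and entity-egd steps only enlarge classes. Let $N_i$ be the number of elements of level at most $i$.

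*Counting cells.* Let $\mathcal C_r$ be the family of all $r$-cells of stable instances. Let $\gamma_r$ be the number of non-empty sets that are intersections of one or more members of $\mathcal C_r$.

Let $\mathcal F_i$ consist of the singletons of value elements of level at most $i$, and all non-empty intersections of members of $\bigcup_{\mathrm{rank}(r)\le i}\mathcal C_r$. This family is closed under non-empty intersections, and its size is at most
$$M_i=N_i+\prod_{\mathrm{rank}(r)\le i}(1+\gamma_r).$$

In a stable instance, every value cell at a position of rank at most $i$ belongs to $\mathcal F_i$. To see this, trace its fact back to an initial fact or to a fact created by a tgd. If a value-egd $r$ changed the cell on the way, then by persistence the cell is now an $r$-cell, and $r$ has the rank of that position. Otherwise the cell is unchanged. It is then a singleton, or an intersection of cells at positions of rank at most $i$ in an earlier stable instance, and induction applies.

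*Counting tgd steps.* Consider a step with assignment $\mu$ for a tgd of level at most $i+1$. Its *signature* records the set $\mu(x)\in\mathcal F_i$ for each frontier value-variable, and an element of $\mu(x)$ of level at most $i$ for each frontier entity-variable.

The descendants of the facts added by this step satisfy the head for every later assignment with the same signature. So the tgd is applied at most once per signature. Consequently, tgds of level at most $i+1$ account for at most $cM_i^c$ steps, and
$$N_0\le c(|\mathbf D|+1),\qquad N_{i+1}\le N_0+cM_i^c. \tag{2}$$

*Counting intersections.* Let $r$ have rank $i$. Always $\gamma_r\le 2^{N_i}$. Suppose now that all stable instances satisfy $r^L$, where $L$ is empty or is a union of blocks of rank at most $i'<i$. We claim that
$$\gamma_r\le(2N_i+1)^m,\quad\text{where } m=1\text{ if }L=\emptyset,\text{ and } m=(N_{i'}+1)^c\text{ otherwise.} \tag{3}$$

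For a tuple $\mathbf a=(a_x)$ indexed by the $L$-shared variables, let $\mathcal C_{r,\mathbf a}$ consist of the cells $C(\mu)$ of stable instances with $a_x\in\mu(x)$ for all these variables. The $a_x$ have level at most $i'$, so at most $m$ such families cover $\mathcal C_r$.

Take intersecting members $C(\mu)$ and $C(\mu')$ of one family, where $\mu$ occurs no later than $\mu'$. By persistence, $\mu$ induces an assignment $\mu^*$ to the instance of $\mu'$. That instance satisfies $r^L$, so $C(\mu)\subseteq C(\mu^*)=C(\mu')$.

Thus each family is laminar, meaning that any two members are nested or disjoint. It therefore has at most $2N_i$ members. In a non-empty intersection, the members taken from one family form a chain, and only the smallest matters. This proves (3).

*Induction on ranks.* We process the ranks $i=0,1,\dots$ in order. Before rank $i$, we have a sequence $r_1,\dots,r_j$ as in the statement, with ranks below $i$, such that

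(a) $N_i$ and all $\gamma_r$ with $\mathrm{rank}(r)<i$ are $j$-exponential;

(b) if $j\ge1$, then $N_{\mathrm{rank}(r_j)}$ is $(j-1)$-exponential.

Initially $j=0$. Let $L=B(r_1)\cup\dots\cup B(r_j)$.

Suppose first that all stable instances satisfy $r^L$ for every $r$ of rank $i$. Then (3) makes these $\gamma_r$ $j$-exponential. For $j=0$ this holds because $m=1$. For $j\ge1$ it holds because $m\log(2N_i+1)$ is $(j-1)$-exponential. Hence $M_i$ and, by (2), $N_{i+1}$ are $j$-exponential.

Otherwise, append a violating $r$ of rank $i$ as $r_{j+1}$. The bound $\gamma_r\le2^{N_i}$ and (2) give (a) for $j+1$. The old condition (a) gives the new condition (b).

After the last rank we have $j\le t$, so the number of tgd steps is $t$-exponential. So are the number $F$ of initial or tgd-created facts and the number $N$ of elements. Each egd step strictly enlarges a cell in the descendant of one of these $F$ facts. There are therefore at most $cFN$ egd steps. ∎

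The sequence in Lemma 1 need not be a tower, since the body of one rule may first become satisfied after the violation of another has disappeared. Restarting the chase removes this difficulty.

**Theorem 1.** *Fix $\mathcal E$ and a set $\Sigma$ that is weakly acyclic modulo $\mathcal E$.*

1. *A universal solution can be computed in $h(\mathcal E)$-exponential time.*
2. *If $\mathcal E$ is transitive, every eager chase sequence from the base instance has polynomial length.*
3. *If $\Sigma$ is full, a universal solution can be computed in exponential time.*

*Proof.* Finding and applying a chase step takes time polynomial in the current instance.

For the first claim, start with $R=\emptyset$ and run an eager chase from $\mathcal I_R$. Before each step, test whether the body of a value-egd $r\notin R$ has an assignment. If so, add $r$ to $R$ and restart from $\mathcal I_R$. There are at most $|\mathcal E|$ restarts.

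Every instance produced maps homomorphically to every solution. This holds for the base instance and is preserved by steps, by (F2). When $r$ is added to $R$, its body therefore has an assignment $\nu$ to any given solution. The null for each variable $x$ can be mapped to an element of $\nu(x)$, so the property also holds for the new $\mathcal I_R$.

Now take a finite initial part of one run and a sequence $r_1,\dots,r_t$ as in Lemma 1. The body of each $r_j$ has an assignment to a stable instance, so $r_j\in R$. By persistence, it has an assignment to every instance of the run. Distinct ranks imply distinct blocks, so the sequence is a tower and $t\le h(\mathcal E)$.

Hence every run ends within the stated bound. No step applies to the final instance of the last run. That instance is therefore a solution, and it is universal.

For the other claims, apply Lemma 1 with $R=\emptyset$ and no restarts. Transitivity gives $t=0$. If $\Sigma$ is full, all ranks are zero, so $t\le1$. ∎

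Eagerness is needed in the second claim. For $s_1,\dots,s_4$, a chase that postpones $s_4$ still derives the $2^n$ sets of Section 1.

## 5 The Complexity of Query Answering

We first show that the rules of a tower can construct prescribed families of sets, whatever the other egds of $\mathcal E$ are. We then use these sets to encode computations.

**Constructing sets.** Fix a tower $r_1,\dots,r_t$ with $t\ge1$. Write the body of $r_j$ as $\phi_j(\mathbf s,\mathbf p,y,z)$, where $\mathbf s$ lists the $L_j$-shared variables. For each *stage* $j$, we use new predicates and three full tgds, in which $k$ is an entity-variable:

$$
\begin{array}{ll}
(G_1)& \mathit{Mark}_j(k,y)\to \mathit{Set}_j(k,y)\\
(G_2)& \mathit{Sh}_j(\mathbf s)\wedge \mathit{Ctx}_j(k,\mathbf p)\wedge \mathit{Set}_j(k,y)\wedge \mathit{Mem}_j(k,z)\to\phi_j(\mathbf s,\mathbf p,y,z)\\
(G_3)& \phi_j(\mathbf s,\mathbf p,y,z)\wedge \mathit{Mark}_j(k,z)\to \mathit{Set}_j(k,y).
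\end{array}
$$

If $\mathbf s$ is empty, as it is for $j=1$, we omit $\mathit{Sh}_j$ everywhere.

**Lemma 2.** *Let $\mathcal I$ satisfy $r_j$ and $G_1$–$G_3$. Suppose it has an $\mathit{Sh}_j$-fact and facts $\mathit{Ctx}_j(X,\dots)$, $\mathit{Mark}_j(X,M)$, and $\mathit{Mem}_j(X,T_i)$ for $1\le i\le \ell$. Then it has a fact $\mathit{Set}_j(X,T)$ with $T\supseteq M\cup T_1\cup\dots\cup T_\ell$.*

*Proof.* Rule $G_1$ gives the case $\ell=0$. Given $\mathit{Set}_j(X,T)$ with $T\supseteq M$, rule $G_2$ gives an assignment $\mu$ from $\phi_j$ with $\mu(y)\supseteq T$ and $\mu(z)\supseteq T_i$. Since $r_j$ holds, $C(\mu)\supseteq T\cup T_i\supseteq M$. So $G_3$ applies and gives a fact $\mathit{Set}_j(X,T')$ with $T'\supseteq T\cup T_i$. The claim follows by induction. ∎

A *specification* for stage $j$ consists of

- a finite non-empty set $K_j$ of entity elements and a finite set $V_j$ of value elements;
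- a tuple $\mathbf c_j$ of elements for $\mathbf s$;
- for each $\kappa\in K_j$, a set $S_\kappa\subseteq V_j$, a value element $m_\kappa$, and a tuple $\mathbf d_\kappa$ of elements for $\mathbf p$.

The members of $K_j$ and $V_j$, the $m_\kappa$, and the entries of the tuples are pairwise distinct, also across stages. The *atoms* of the specification are $\mathit{Sh}_j(\mathbf c_j)$, $\mathit{Ctx}_j(\kappa,\mathbf d_\kappa)$, $\mathit{Mark}_j(\kappa,m_\kappa)$, and $\mathit{Mem}_j(\kappa,v)$ for $v\in S_\kappa$.

To *insert* an atom into an instance, we replace each value element by its singleton and each entity element by its class. An entity element that does not yet occur gets a singleton class.

**Lemma 3.** *Given specifications for all stages, there is a finite instance $\mathcal J$ that satisfies $\mathcal E$ and all rules $G_1$–$G_3$, and in which*

1. *the $\mathit{Sh}$-, $\mathit{Ctx}$-, $\mathit{Mark}$-, and $\mathit{Mem}$-facts are exactly the inserted atoms of the specifications;*
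2. *the $\mathit{Set}_j$-facts are $\mathit{Set}_j(\{\kappa\},C_\kappa)$, one for each $\kappa\in K_j$, where $C_\kappa\cap V_j=S_\kappa$;*
3. *all elements outside the specifications are fresh nulls.*

*Proof.* Take finite instances $\mathcal I_j$ over the predicates of $\mathcal E$ as in Definition 3. Let $\nu_j,\nu_j'$ be assignments from $\phi_j$ to $\mathcal I_j$ satisfying (1).

Form a direct product with one coordinate for each $\lambda\in\bigcup_jK_j$, where the factor at $\lambda\in K_j$ is $\mathcal I_j$. Each choice of a fact $P(T^\lambda_1,\dots,T^\lambda_n)$ from every factor gives the fact $P(\prod_\lambda T^\lambda_1,\dots,\prod_\lambda T^\lambda_n)$. We regard the tuples in these cells as fresh nulls.

Equality and intersection of non-empty products are determined coordinatewise. Hence the product is an instance, its assignments are the families of assignments to the factors, and it satisfies $\mathcal E$.

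For $\kappa\in K_j$, define an assignment $\mu_\kappa$ from $\phi_j$ to the product. It uses

- $\nu_j$ at coordinate $\kappa$;
- $\nu_j'$ at the other coordinates in $K_j$;
- one fixed assignment from $\phi_j$ to $\mathcal I_i$ at the coordinates in $K_i$, for $i\ne j$.

The last exists by Condition 3 of Definition 3. By (1), the cells $C(\mu_\kappa)$ for $\kappa\in K_j$ are pairwise distinct and have a common element. For each variable $x$ of $\mathbf s$, the sets $\mu_\kappa(x)$ for $\kappa\in K_j$ also have a common element.

We next add elements by the following operation. Take a family of cells with a common element, and a new element $a$ of the same sort. Replace every occurrence of each cell $C$ of the family by $C\cup\{a\}$. This does not change which cells are equal. Nor does it change which families intersect, because cells that share $a$ already shared an element. So the result is an instance with the same assignments, and it still satisfies $\mathcal E$.

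For each stage $j$, use this operation to add

- each entry of $\mathbf c_j$ to the cells at its variable in all $\mu_\kappa$ with $\kappa\in K_j$;
- each entry of $\mathbf d_\kappa$ to the cells at its variable in $\mu_\kappa$;
- each $v\in V_j$ to the cells $C(\mu_\kappa)$ with $v\in S_\kappa$;
- each $m_\kappa$ to $C(\mu_\kappa)$.

Let $C_\kappa$ be the resulting cell $C(\mu_\kappa)$. The cells of one stage are distinct, so $C_\kappa\cap V_j=S_\kappa$. Also, $C_\kappa$ is the only cell containing $m_\kappa$. Obtain $\mathcal J$ by inserting the atoms of the specifications and adding the stated $\mathit{Set}$-facts. Their predicates do not occur in $\mathcal E$.

Rule $G_1$ holds because $m_\kappa\in C_\kappa$. For $G_2$ with $k$ assigned to $\{\kappa\}$, the assignment $\mu_\kappa$ satisfies the head. For $G_3$ with $k$ assigned to $\{\kappa\}$, the cells of $\phi_j$ at $y$ and $z$ are equal and contain $m_\kappa$. They therefore equal $C_\kappa$, and the head holds. ∎

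**Full tgds.** One stage suffices to encode the configurations of an alternating machine.

**Theorem 2.** *If $\mathcal E$ is not transitive, then there are a set $\Sigma$ of full tgds and a Boolean CQ for which query answering under $\Sigma\cup\mathcal E$ is EXPTIME-hard.*

*Proof.* Fix an alternating polynomial-space Turing machine for an EXPTIME-complete language (Chandra, Kozen, and Stockmeyer 1981). On a given input, its configurations are words in $\Gamma^m$, for a fixed alphabet $\Gamma$ and polynomially large $m$. We may assume that there is one accepting halting configuration $u_{\rm acc}$, and that each non-halting configuration has two successors, possibly equal.

Let $\rho$ contain $(u,u',u'')$ if $u$ is universal with successors $u',u''$, or if $u$ is existential and $u'=u''$ is one of its successors. Let $W$ be the least set that contains $u_{\rm acc}$ and contains $u$ whenever $(u,u',u'')\in\rho$ and $u',u''\in W$. The input is accepted exactly when the initial configuration $u_{\rm init}$ is in $W$.

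A finite automaton reading three words in parallel recognizes $\rho$. Unroll it into a graph with layers $0,\dots,m$ and edges labelled by triples of letters, so that the paths from a source $e_0$ to a sink $e_1$ spell exactly $\rho$. Add a separate path from $e_0$ to a new sink $e_2$ that spells $(u_{\rm init},u_{\rm init},u_{\rm init})$.

Take a tower of length 1 and drop the stage index. Let $V=\{1,\dots,m\}\times\Gamma$ and $\mathrm{code}(u)=\{(i,u_i):1\le i\le m\}$. Use a specification made of constants, with
$$S_{\kappa_{\rm all}}=V,\qquad S_{\kappa_{\rm acc}}=\mathrm{code}(u_{\rm acc}),\qquad S_{\kappa_{i,a}}=V\setminus\{(i,b):b\ne a\}.$$

The database contains the atoms of the specification and the atoms $\mathit{Fin}(\kappa_{\rm acc})$, $\mathit{Start}(e_0,\kappa_{\rm all})$, $\mathit{End}(e_1)$, $\mathit{Goal}(e_2)$. For each edge from $e$ to a node $e'$ of layer $i$, labelled $(a,a',a'')$, it contains $\mathit{Edge}(e,e',\kappa_{i,a},(i,a'),(i,a''))$. Nodes are entities.

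The set $\Sigma$ consists of $G_1$–$G_3$ and

$$
\begin{array}{l}
\mathit{Fin}(k)\wedge \mathit{Set}(k,x)\to \mathit{Acc}(x)\\
\mathit{Start}(e,k)\wedge \mathit{Set}(k,x)\wedge \mathit{Acc}(y)\wedge \mathit{Acc}(z)\to \mathit{Run}(e,x,y,y,z,z)\\
\mathit{Run}(e,x,y,y',z,z')\wedge \mathit{Edge}(e,e',k,y',z')\wedge \mathit{Set}(k,x)\to \mathit{Run}(e',x,y,y,z,z)\\
\mathit{Run}(e,x,y,y',z,z')\wedge \mathit{End}(e)\to \mathit{Acc}(x).
\end{array}
$$

The duplicated arguments let the third rule test a set while passing on an intact copy. The query is the existential closure of $\mathit{Run}(e,x,y,y',z,z')\wedge \mathit{Goal}(e)$.

Suppose that the input is accepted, and take any solution. By Lemma 2, the class of each $\kappa$ has a $\mathit{Set}$-fact whose value cell contains $S_\kappa$. We claim that each $u\in W$ has an $\mathit{Acc}$-fact whose cell contains $\mathrm{code}(u)$.

For $u_{\rm acc}$, this follows from the first rule. Assume it for $u',u''$, and follow a path spelling $(u,u',u'')$. Since $\mathrm{code}(u)\subseteq S_{\kappa_{i,u_i}}$ for all $i$, the second and third rules give a $\mathit{Run}$-fact at each node of the path. Its five value cells contain $\mathrm{code}(u)$, twice $\mathrm{code}(u')$, and twice $\mathrm{code}(u'')$. If the path ends at $e_1$, the fourth rule proves the claim for $u$. Since $u_{\rm init}\in W$, the same argument along the path to $e_2$ satisfies the query.

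Suppose now that the input is rejected. Take $\mathcal J$ from Lemma 3, insert the remaining database atoms, and chase with the four displayed rules. Only finitely many $\mathit{Acc}$- and $\mathit{Run}$-facts are added, so the result is a solution. Using $C_\kappa\cap V=S_\kappa$, induction on the steps gives two invariants.

- Each fact $\mathit{Acc}(T)$ has $T\cap V=\mathrm{code}(u)$ for some $u\in W$.
- Each $\mathit{Run}$-fact has the form $\mathit{Run}(\{e\},X,Y,Y,Z,Z)$, with $Y\cap V=\mathrm{code}(u')$ and $Z\cap V=\mathrm{code}(u'')$ for some $u',u''\in W$. Moreover, some path from $e_0$ to $e$ spells $(a_1\cdots a_i,\ u'_1\cdots u'_i,\ u''_1\cdots u''_i)$, and
$$X\cap V=\{(l,a_l):l\le i\}\cup\{(l,a)\in V:l>i\}.$$

A $\mathit{Run}$-fact at $e_2$ would give $u_{\rm init}\in W$. So the query fails in this solution. ∎

**Existential tgds.** With existential variables, each stage turns a linear order into an exponentially longer one.

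**Theorem 3.** *Let $h=h(\mathcal E)$. There are a set $\Sigma$, weakly acyclic modulo $\mathcal E$ and full if $h=0$, and a Boolean CQ for which query answering under $\Sigma\cup\mathcal E$ is $h$-EXPTIME-hard. Moreover, for every $n\ge1$, there is a database with $O(n^2)$ atoms whose universal solutions all have at least $\exp_h(n)$ classes.*

*Proof.* Fix a tower of length $h$. For $1\le j\le h+1$, we use *order predicates* $\mathit{Dom}_j,\mathit{First}_j,\mathit{Last}_j,\mathit{Succ}_j,\mathit{Neq}_j$ over entities. They describe the domain, endpoints, successor relation, and inequality of a linear order $O_j$. Here $O_1=\{1,\dots,n\}$, and $O_{j+1}=\{0,1\}^{O_j}$ is ordered lexicographically. Thus $|O_{h+1}|=\exp_h(n)$.

*The rules.* Stage $j\le h$ has $G_1$–$G_3$ and the following rules, for all $b,b'\in\{0,1\}$. Predicates without a stage index belong to stage $j$.

$$
\begin{array}{ll}
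(W_1)& \mathit{First}_1(i)\to\exists\mathbf s\ \mathit{Sh}(\mathbf s)\\
(W_2)& \mathit{Dom}(i)\to\exists k,v,m,\mathbf p\ \ \mathit{Lit}^b(i,k,v)\wedge \mathit{Mark}(k,m)\wedge \mathit{Ctx}(k,\mathbf p)\\
(W_3)& \mathit{Lit}^b(i,k,v)\to \mathit{Mem}(k,v)\\
(W_4)& \mathit{Lit}^b(i,k,v)\wedge \mathit{Neq}(i,i')\wedge \mathit{Lit}^{b'}(i',k',v')\to \mathit{Mem}(k,v')\\
(W_5)& \mathit{First}(i)\wedge \mathit{Lit}^b(i,k,v)\wedge \mathit{Set}(k,x)\to \mathit{Gen}(i,x)\\
(W_6)& \mathit{Gen}(i,x)\wedge \mathit{Succ}(i,i')\wedge \mathit{Lit}^b(i',k,v)\wedge \mathit{Set}(k,x)\to \mathit{Gen}(i',x)\\
(W_7)& \mathit{Gen}(i,x)\wedge \mathit{Last}(i)\to\exists e\ \mathit{Name}(e,x)\wedge \mathit{Dom}_{j+1}(e)\\
(W_8)& \mathit{Name}(e,x)\wedge \mathit{Lit}^b(i,k,x)\to \mathit{Bit}^b(e,i).
\end{array}
$$

All remaining rules are full and use only entity positions. Such rules act on classes exactly as Datalog rules act on constants.

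A program $\Pi_j$ derives the other four order relations of $O_{j+1}$ from the order $O_j$ and the atoms $\mathit{Bit}^{u_i}(u,i)$, for $u\in O_{j+1}$ and $i\in O_j$. Each of these relations is recognized by a finite automaton reading one or two words in parallel. The program runs the automaton from $\mathit{First}$ to $\mathit{Last}$, with one predicate per state and transition rules such as
$$Q(e,e',i)\wedge \mathit{Succ}(i,i')\wedge \mathit{Bit}^b(e,i')\wedge \mathit{Bit}^{b'}(e',i')\to Q'(e,e',i').$$

Fix a deterministic machine for an $h$-EXPTIME-complete language. For an input $w$, choose $n>|w|$, polynomial in $|w|$, such that the machine stops in fewer than $\exp_h(n)$ steps. The database describes $O_1$ and lists $w$, padded with blanks, by unary predicates.

A final program $\Pi$ copies this input to $O_{h+1}$ by advancing along both orders, and marks the remaining cells blank. It then performs the standard Datalog simulation of the machine, with $O_{h+1}$ indexing time and tape (Dantsin et al. 2001). The query asks whether an accepting state occurs.

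*Weak acyclicity.* Assign positions to layers as follows.

| Layer | Positions |
|---|---|
| $0$ | database predicates and all $\mathit{Sh}_j$ |
| $2j-1$ | $\mathit{Lit},\mathit{Mark},\mathit{Ctx},\mathit{Mem},\mathit{Set},\mathit{Gen}$ of stage $j$, and the block $B(r_j)$ |
| $2j$ | $\mathit{Name},\mathit{Bit}$ of stage $j$, $\mathit{Dom}_{j+1}$, and predicates derived by $\Pi_j$ |
| $2h+1$ | predicates derived by $\Pi$, and all other positions of predicates of $\mathcal E$ |

In $G_2$, the variables $\mathbf s$ come from layer 0. The variables $\mathbf p,y,z$ go from layer $2j-1$ to positions outside $L_j$, whose layers are at least $2j-1$. In $G_3$, the frontier variables $k,y$ occur only in layer $2j-1$. Each block lies within one layer, and the remaining rules visibly give no edge to a lower layer.

Special edges arise only from $W_2$ and $W_7$, and they lead to a strictly higher layer. So $\Sigma$ is weakly acyclic modulo $\mathcal E$.

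*Every solution contains an image of the orders.* Fix a solution. We construct maps $g_j$ from $O_j$ to its classes that preserve the order predicates of stage $j$. The database gives $g_1$.

Given $g_j$, rule $W_2$ gives facts $\mathit{Lit}^b(g_j(i),X_i^b,U_i^b)$, together with $\mathit{Mark}$- and $\mathit{Ctx}$-facts for $X_i^b$. Choose $a_i^b\in U_i^b$. By $W_1,W_3,W_4$ and Lemma 2, there is a fact $\mathit{Set}(X_i^b,T_i^b)$ in which $T_i^b$ contains $a_i^b$ and every $a_{i'}^{b'}$ with $i'\ne i$.

For $u\in O_{j+1}$, each $T_i^{u_i}$ therefore contains $A_u=\{a_l^{u_l}:l\in O_j\}$. Rules $W_5$–$W_7$ give facts $\mathit{Name}(Y_u,T)$ and $\mathit{Dom}_{j+1}(Y_u)$ with $T\supseteq A_u$. Rule $W_8$ gives $\mathit{Bit}^{u_i}(Y_u,g_j(i))$ for all $i$. Put $g_{j+1}(u)=Y_u$.

Datalog derivations are preserved under such maps. Applied to $\Pi_j$, this shows that $g_{j+1}$ preserves the order predicates. Applied to $\Pi$, it shows that the query is certain if $w$ is accepted.

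*Some solution contains exactly the orders.* For stage $j$, take a specification made of nulls, with
$$K_j=\{\kappa_i^b\},\qquad V_j=\{v_i^b\},\qquad S_{\kappa_i^b}=V_j\setminus\{v_i^{1-b}\}\qquad(i\in O_j,\ b\in\{0,1\}).$$
Take $\mathcal J$ from Lemma 3, and regard the members of $O_2,\dots,O_{h+1}$ as new entity-nulls. Insert the database, the atoms describing all orders, and all atoms $\mathit{Lit}^b(i,\kappa_i^b,v_i^b)$ and $\mathit{Bit}^{u_i}(u,i)$.

For $u\in O_{j+1}$ and $i\in O_j$, let $H_{u,i}=\bigcap_{l\le i}C_{\kappa_l^{u_l}}$, and let $H_u$ be this set for the last $i$. By Lemma 3,
$$H_u\cap V_j=\{v_i^{u_i}:i\in O_j\}. \tag{4}$$
In particular, all these sets are non-empty. Add the facts $\mathit{Gen}(\{i\},H_{u,i})$ and $\mathit{Name}(\{u\},H_u)$. Then close under the Datalog programs, which adds no order facts.

The resulting instance $\mathcal J^*$ satisfies $\mathcal E$ and $G_1$–$G_3$ by Lemma 3. It satisfies $W_1$–$W_7$ by construction, and $W_8$ by (4). So it is a solution, and it satisfies the query only if $w$ is accepted.

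*Size.* The last two parts apply to every $n\ge 1$. In a universal solution, the classes $g_{h+1}(u)$ form a $\mathit{Succ}_{h+1}$-path starting in $\mathit{First}_{h+1}$. A homomorphism to $\mathcal J^*$ must send $g_{h+1}(u)$ into $\{u\}$. Hence these $\exp_h(n)$ classes are distinct. ∎

We can now state the main result of the paper.

**Theorem 4.** *Let $\mathcal E$ be any finite set of egds, and let all rules and queries be free of constants and built-in predicates. In data complexity, CQ answering over the TBoxes $\Sigma\cup\mathcal E$ is*

1. *$h(\mathcal E)$-EXPTIME-complete, when $\Sigma$ ranges over the sets of tgds that are weakly acyclic modulo $\mathcal E$;*
2. *PTIME-complete if $\mathcal E$ is transitive and EXPTIME-complete otherwise, when $\Sigma$ ranges over the sets of full tgds.*

*Proof.* By (F1), certain answers are computable in time polynomial in a universal solution. So Theorem 1 and Proposition 1 give the upper bounds. Theorems 2 and 3 give the lower bounds. ∎

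**Corollary 1.** *Under the assumptions of Theorem 4, the following are equivalent.*

1. *$\mathcal E$ is transitive.*
2. *For every $\Sigma$ weakly acyclic modulo $\mathcal E$, eager chase sequences have polynomial length.*
3. *For every such $\Sigma$, there are universal solutions of polynomial size.*
4. *For every such $\Sigma$, CQ answering is in PTIME.*
5. *For every set $\Sigma$ of full tgds, CQ answering is in PTIME.*

*Proof.* Statement 1 implies the others by Theorem 1. If it fails, Theorem 3 refutes 2 and 3. Theorem 2 refutes 4 and 5, since PTIME $\ne$ EXPTIME. ∎

Every set of egds has a canonical transitive strengthening. It may merge more values and thus change the certain answers, but it has the same first-order models.

**Corollary 2.** *Under the assumptions of Theorem 4, let $\mathcal E^*=\mathcal E\cup\{r^\emptyset: r\text{ a value-egd of }\mathcal E\}$. For every $\Sigma$ weakly acyclic modulo $\mathcal E$, CQ answering under $\Sigma\cup\mathcal E^*$ is in PTIME.*

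*Proof.* The sets $\mathcal E$ and $\mathcal E^*$ have the same blocks. In an instance satisfying $\mathcal E^*$, any two $r$-cells are equal or disjoint, and every $r^\emptyset$-cell is an $r$-cell. So $\mathcal E^*$ is transitive. ∎

**Similarity tests.** Fagin et al. (2023) allow built-in predicates over values in rule bodies. The database then includes all true built-in atoms over its values. We regard a similarity threshold as part of the predicate's name.

**Proposition 3.** *Let $\mathcal E'$ extend $\mathcal E$ by entity-egds, each containing a built-in atom of positive arity, where the built-ins are decidable in polynomial time. Then CQ answering over the TBoxes $\Sigma\cup\mathcal E'$, with $\Sigma$ weakly acyclic modulo $\mathcal E$, is $h(\mathcal E)$-EXPTIME-complete.*

*Proof.* The built-in facts can be computed in polynomial time, and the chase never changes them. The value-egds are those of $\mathcal E$, and stable instances still satisfy $\mathcal E$. So the proof of Theorem 1 gives the upper bound.

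The databases in Theorem 3 contain no values and hence no built-in atoms. The instance $\mathcal J^*$ therefore satisfies the additional egds vacuously, and the reduction remains correct. ∎

**Example 2.** The running example of Fagin et al. (2023) has four egds. One merges people with similar names. The others state that a person has one name, one phone number, and one employer, where employers are entities. By Example 1 and Proposition 3, CQ answering with these egds is 2-EXPTIME-complete in the worst case over weakly acyclic tgds. Under first-order semantics, it is in PTIME for all such tgds. ∎

## 6 Merges Across Positions

The edges added in Definition 1 cannot be omitted, even for transitive egds.

**Theorem 5.** *There are a fixed TBox $\Sigma\cup\mathcal E$, with $\Sigma$ weakly acyclic in the ordinary sense, and a fixed Boolean CQ for which query answering is undecidable. The set $\mathcal E$ can be chosen to be either (a) the single value-egd $A(e,y)\wedge B(e,z)\to y=z$, or (b) transitive.*

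*Proof.* It suffices to generate entity relations $\mathit{First}$ and $\mathit{Succ}$ such that every solution contains a homomorphic image of $(\mathbb N,0,+1)$, and some solution contains exactly this structure. We then add the program $\Pi$ of Theorem 3 for a universal machine. It creates no cycle through a special edge, and its query is certain exactly when the machine accepts the input in the database.

In both constructions, $e,e'$ are the only entity-variables. Both use the database atom $\mathit{Zero}(v_0)$ and the rules
$$\mathit{Zero}(v)\wedge \mathit{Name}(e,v)\to \mathit{First}(e),\qquad \mathit{Own}(e,v)\wedge \mathit{Name}(e',v)\to \mathit{Succ}(e,e').$$

The exact solutions use nulls $e_0,e_1,\dots$ and $v_1,v_2,\dots$. Both contain the base instance and, for all $i\ge0$, the facts $\mathit{First}(\{e_0\})$, $\mathit{Succ}(\{e_i\},\{e_{i+1}\})$, and $\mathit{Own}(\{e_i\},\{v_{i+1}\})$.

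(a) Add the database atoms $W(w_0)$ and $\mathit{Cur}(v_0)$, and the tgds
$$
\begin{array}{l}
\mathit{Cur}(x)\wedge W(w)\to\exists e,v\ \ \mathit{Name}(e,x)\wedge \mathit{Own}(e,v)\wedge A(e,w)\wedge B(e,v)\\
A(e,y)\to \mathit{Cur}(y).
\end{array}
$$
The dependency graph of the four tgds has no cycle.

In any solution, suppose that a $\mathit{Cur}$-cell contains $a_i$, starting with $a_0=v_0$. The first tgd gives a class $Y_i$ with a $\mathit{Name}$-cell containing $a_i$. It also gives an element $a_{i+1}$ common to an $\mathit{Own}$-cell and a $B$-cell of $Y_i$. By the egd and the second tgd, $a_{i+1}$ lies in a $\mathit{Cur}$-cell. Thus $\mathit{First}(Y_0)$ and all $\mathit{Succ}(Y_i,Y_{i+1})$ hold.

For the exact solution, put $T_0=\{v_0\}$ and $T_i=\{w_0,v_i\}$ for $i\ge1$. Add
$$\mathit{Cur}(T_i),\quad \mathit{Name}(\{e_i\},T_i),\quad A(\{e_i\},T_{i+1}),\quad B(\{e_i\},T_{i+1})\qquad(i\ge0).$$
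These facts satisfy the egd and the two tgds above. Since $v_i\in T_l$ only for $l=i$, the rules for $\mathit{First}$ and $\mathit{Succ}$ hold too.

(b) Let $\mathcal E_0$ consist of the value-egds $U_l(y,z)\to y=z$ for $l=0,1,2$. Take $\mathcal E=\mathcal E_0^*$, which is transitive by the proof of Corollary 2. Add the database atoms $W_0(w_0)$, $W_1(w_1)$, $\mathit{Cur}_0(v_0)$ and, for $b\in\{0,1\}$, the tgds
$$
\begin{array}{l}
\mathit{Cur}_b(x)\wedge W_b(w)\to\exists e,v\ \ \mathit{Name}(e,x)\wedge \mathit{Own}(e,v)\wedge U_b(x,v)\wedge U_2(w,v)\\
U_b(x,z)\wedge U_2(x,w)\wedge W_b(w)\to \mathit{Cur}_{1-b}(x).
\end{array}
$$
Special edges end at $\mathit{Name}[1]$, $\mathit{Own}[1]$, $\mathit{Own}[2]$, and $U_l[2]$. No position of $\mathit{Cur}_b$ or $W_b$ is reachable from these, so the tgds are weakly acyclic.

In any solution, suppose that a $\mathit{Cur}_b$-cell contains $a_i$. The first tgd gives a class $Y_i$ with a $\mathit{Name}$-cell containing $a_i$, and an element $a_{i+1}$ common to the cells at $v$. The egds make the two cells of each $U_l$-fact equal. So the second tgd applies and puts $a_{i+1}$ into a $\mathit{Cur}_{1-b}$-cell. The classes $Y_i$ again form the required image.

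For the exact solution, put $P_i=\{v_i,v_{i+1}\}$ and $X_b=\{w_b\}\cup\{v_{i+1}:i\equiv b \pmod 2\}$. For each $i\ge0$, with $b=i\bmod 2$, add
$$\mathit{Cur}_b(\{v_i\}),\quad \mathit{Name}(\{e_i\},\{v_i\}),\quad U_b(P_i,P_i),\quad U_2(X_b,X_b).$$
Distinct facts of the same $U_l$ have disjoint cells, so $\mathcal E$ holds. The second tgd holds because $P_i\cap X_b=\{v_{i+1}\}$ when $i\equiv b\pmod 2$. The other rules hold by construction. ∎

## 7 Related Work

The semantics, the chase, and the question studied here are due to Fagin et al. (2023). They observe that the chase terminates for full tgds, but give no complexity bound. Scafoglieri (2026) proves a polynomial bound for TBoxes consisting only of egds. He also obtains logarithmic-space query answering for linear tgds that do not interact with merges, with restricted egds whose merges propagate acyclically. That result covers some non-terminating chases and is incomparable with Theorem 4, which allows arbitrary recursion between full tgds and egds.

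The rank argument in Lemma 1 adapts that of Fagin et al. (2005). The additional ingredients are the laminar families and their connection with towers. Direct products are a classical tool for dependencies (Fagin 1982). In Lemma 3, they amplify a single failure of transitivity into an arbitrary family of sets.

It is well known that sets raise data complexity. Hull and Su (1991) obtain a hyperexponential hierarchy from nested set types. Carral et al. (2019) simulate sets by tgds and obtain EXPTIME data complexity. Krötzsch, Marx, and Rudolph (2019) study the terminating standard chase beyond polynomial time, and Hanisch and Krötzsch (2024) give decidable classes of tgds at every level $k$-EXPTIME. These works on tgds use first-order semantics, under which such complexity requires going beyond weak acyclicity. Building successively longer orders, as in Theorem 3, is a standard lower-bound technique; see also Calì, Gottlob, and Pieris (2012).

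Matching dependencies (Bertossi, Kolahi, and Lakshmanan 2013) and the framework of Bienvenu et al. (2023) also merge values locally. Gardezi and Bertossi (2011) prove a dichotomy for certain pairs of matching dependencies. These approaches reason over alternative resolved instances, whereas here a single universal solution determines all answers.

## 8 Conclusions and Future Work

For rules without constants or built-ins, one computable number determines the worst-case cost of combining a set of entity resolution rules with tgds that are weakly acyclic modulo those rules. Polynomial time holds exactly for transitive egds, while primary keys alone realize every level of the exponential-time hierarchy.

The classification fixes the egds and takes the worst case over the tgds, so a particular TBox may be easier. Conditions on tgds that restore tractability for non-transitive egds would complement it. We also leave open the exact effect of constants and of built-in predicates inside value-egds, as well as the combined complexity.
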